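# A Complete and Efficient Algorithm for Local Identification of Interventional Distributions from Multiple Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects must often be inferred from several studies, each of which intervenes on some variables and records only some of the others. No complete identification criterion has been published for this setting, and the do-calculus is known to be incomplete for it. In this paper, we solve the problem up to a finite ambiguity, for any directed acyclic graph with latent variables and any list of such studies. We associate with each study a family of vertex sets called blocks. We show that an effect is locally identifiable in all positive discrete models if and only if the all-ones vector is a linear combination of the indicator vectors of the blocks. The same condition characterizes when the data always leave finitely many values for the effect, and when its Cramér–Rao bound is always finite. It can be checked in polynomial time. We also give a complete criterion for exact identification when the relevant ancestors of the outcome form a forest, and show that this problem is PSPACE-complete.

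## 1 Introduction

Evidence about a cause and its effects rarely comes from a single source. A registry records some variables, a survey records others, and a trial randomizes a few treatments and follows a few outcomes. A causal directed acyclic graph (DAG) ties such studies together, since the same mechanisms generate all of them. The basic question of data fusion [1] is whether the studies jointly determine a given interventional distribution.

When one observational study records every observable variable, the ID algorithm answers this question completely [13], [6]. Shpitser, Richardson and Robins [15] showed that identifiable effects can be assembled from kernels attached to the *intrinsic sets* of a mixed graph, and used these kernels to compute effects efficiently. Complete algorithms also exist for several experiments, if each records all observable variables [11], [7], or a suitable ancestral margin [9].

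Much less is known when studies record arbitrary sets of variables. Lee and Bareinboim [10] gave a sufficient criterion, and Tikka, Hyttinen and Karvanen [17] gave a search over do-calculus derivations. Kivva, Novik and Kiyavash [8], who call the problem universal identifiability, recently showed that some identifiable effects have no such derivation. A failed search therefore proves nothing. Non-identifiability has been established case by case, or by extending known small counterexamples [19].

We give a complete solution for *local* identifiability, in the sense of Rothenberg [12]. Each study determines the kernels of certain vertex sets, which we call blocks. The first order change in an effect is a sum of one term per mechanism, and a block whose kernel is held fixed forces the terms of its own vertices to sum to zero. The effect is thus locally determined whenever these linear equations force the total to vanish. The blocks may overlap, and may be combined with negative and fractional coefficients.

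Our main result is that nothing else can make an effect locally identifiable. If the linear equations do not suffice, we construct a curve of strictly positive models along which every study distribution is constant and the effect varies. The resulting test takes polynomial time. By contrast, we show that deciding whether the remaining finite ambiguity disappears is PSPACE-hard, even when the graph is a star.

Section 2 states the problem and reviews intrinsic sets. Section 3 defines blocks, and Section 4 constructs models whose study distributions reveal only their blocks. Section 5 contains the algorithm and the main theorem. Section 6 treats exact identification, and Section 7 discusses extensions and limitations.

## 2 Notation and Basic Concepts

Let $\mathcal G$ be a DAG with vertex set $V$. Latent variables are simply vertices which no study records. We write $Pa(S)$ for the set of parents of vertices in $S$, and $\mathcal G_S$ for the subgraph induced by $S$. Assignments of values to sets $A,B,X,Y$ are written $a,b,x,y$. The symbol $\sum_S$ denotes summation over the values of the variables in $S$.

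In a graph with directed and bidirected edges, two vertices joined by a bidirected edge are *spouses*. The connected components of the bidirected part are *districts*. A set is *$\leftrightarrow$-connected* if the subgraph it induces has a single district.

### 2.1 Causal Models, Studies and Identification

A *model* $\theta$ consists of a finite state space for each vertex $v$, and a strictly positive conditional distribution $p_v$ of $v$ given its parents. For fixed state spaces, the models form an open subset of an affine space. For disjoint $A,B\subseteq V$, the g-formula gives

$$P(a\mid do(b))=\sum_{V\setminus(A\cup B)}\ \prod_{v\notin B}p_v. \tag{1}$$

A *study* is a pair $(A,B)$ of disjoint sets, and it supplies the table (1) for all $a$ and $b$. It is observational if $B=\emptyset$. The vertices outside $A\cup B$ are *hidden* in this study.

We are given $\mathcal G$, a finite list of studies, and disjoint sets $X$ and $Y\neq\emptyset$. Throughout, $H$ is the set of ancestors of $Y$ in $\mathcal G_{V\setminus X}$, including $Y$. Thus $Pa(H)\subseteq H\cup X$, every vertex of $H\setminus Y$ has a child in $H$, and

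$$P(y\mid do(x))=\sum_{H\setminus Y}\ \prod_{v\in H}p_v. \tag{2}$$

Let $d(\theta)$ be the vector of all study tables, and let $q(\theta)$ be the table (2).

**Definition 1** *The* identified set *at $\theta$ is $\{q(\theta') : d(\theta')=d(\theta)\}$, where $\theta'$ has the same state spaces as $\theta$. The effect is* identifiable *if this set is a single point for all state spaces and all $\theta$. It is* locally identifiable *if, for all state spaces, every $\theta$ has a neighborhood in which $d(\theta')=d(\theta)$ implies $q(\theta')=q(\theta)$.*

### 2.2 Latent Projections and Intrinsic Sets

Fix a study $(A,B)$. The *hull* $\overline S$ of a set $S\subseteq A$ is the smallest set which contains $S$ and all hidden parents of its own members. The *kernel* of $S$ is

$$Q_S=\sum_{\overline S\setminus S}\ \prod_{v\in\overline S}p_v .$$

It is a function of variables in $A\cup B$ only, and $Q_A=P(a\mid do(b))$.

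The *latent projection* $\mathcal P$ of the study is a mixed graph on $A$. It has an edge $u\to v$ if $u\in Pa(\overline{\{v\}})$. It has an edge $u\leftrightarrow v$ if $u\ne v$ and the hulls of $\{u\}$ and $\{v\}$ intersect.

**Definition 2 (intrinsic set [15])** *Let $D\subseteq A$ be $\leftrightarrow$-connected in $\mathcal P$. Starting from $S=A$, alternately replace $S$ by the district of $\mathcal P_S$ containing $D$, and by the set of ancestors of $D$ in $\mathcal P_S$, until neither step changes $S$. The result $D^*$ is the* closure *of $D$. The set $D$ is* intrinsic *if $D^*=D$.*

We use two identities of Tian and Pearl [16]. If $S'\subseteq S$ contains all its ancestors in $\mathcal P_S$, then $Q_{S'}=\sum_{S\setminus S'}Q_S$. If $S'$ is a district of $\mathcal P_S$, then

$$Q_{S'}=\prod_{j:\,v_j\in S'}Q_{S_j}/Q_{S_{j-1}},$$

where $v_1,v_2,\ldots$ is a topological ordering of $S$ and $S_j=\{v_1,\ldots,v_j\}$. Applying these along the steps of Definition 2 gives the following known fact.

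**Lemma 1** *If $D$ is intrinsic, then $Q_D$ is obtained from the table $P(a\mid do(b))$ by a fixed sequence of sums, products and quotients. In particular, it is a smooth function of this table.*

### 2.3 Combining Overlapping Studies

Consider the DAG in which $X,Z_1,Z_2,Z_3$ are parents of $Y$, and there are no other edges. Four experiments record only $Y$. They supply $P(y\mid do(x,z_1,z_2,z_3))$ and $P(y\mid do(x,z_k))$ for $k=1,2,3$. We want $P(y\mid do(x))$.

Suppose all variables take values $\pm1$, the conditional mean of $Y$ is $xz_1z_2z_3/2$, and $Z_k$ has mean $\mu_k$. The experiments reveal $\mu_1\mu_2$, $\mu_1\mu_3$ and $\mu_2\mu_3$. The mean of $Y$ under $do(x)$ is

$$\frac x2\,\mu_1\mu_2\mu_3=\pm\frac x2\sqrt{(\mu_1\mu_2)(\mu_1\mu_3)(\mu_2\mu_3)} .$$

Negating every $\mu_k$ preserves the data, so the effect is not identifiable. Nevertheless, only a sign is missing. We will see that in this design the identified set is finite for all state spaces and all mechanisms, with no rank or genericity assumption.

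## 3 Blocks of a Study

We now describe which parts of the product (2) a study can see. A hidden vertex is summed out, so it binds its own mechanism to those of its children. The resulting sets are closely related to the embedding factors of [10].

**Definition 3 (cells and blocks)** *Fix a study $(A,B)$. A* link *is an edge $u\to v$ of $\mathcal G_H$ whose tail $u$ is hidden. The* cells *are the connected components of the undirected graph on $H$ formed by the links. A cell is* closed *if it contains no vertex of $B$, contains no hidden vertex of $Y$, and has no hidden parent in $X$. A* block *is a closed cell $C$ for which $C\cap A$ is intrinsic.*

The next lemma shows that the last condition is meaningful.

**Lemma 2** *Let $C$ be a closed cell and $D=C\cap A$. Then $C=\overline D$, and $D$ is $\leftrightarrow$-connected.*

*Proof:* A hidden parent of a vertex of $C$ is not in $X$. It is therefore in $H$, and a link places it in $C$. Hence $\overline D\subseteq C$.

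Conversely, a vertex of $C\setminus D$ is hidden and is not in $Y$. It has a child in $H$, which is again in $C$. Repeating this step leads to $D$ through hidden vertices, so $C\subseteq\overline D$.

Finally, suppose $D$ splits into two nonempty sets with disjoint hulls. A link whose head lies in one of these hulls has its tail in the same hull. No link would then join the two hulls, contradicting the connectedness of $C$. □

**Lemma 3** *Let $C$ be a closed cell and $D=C\cap A$. Then*

$$P(y\mid do(x))=\sum_{H\setminus(Y\cup(C\setminus D))}Q_D\prod_{v\in H\setminus C}p_v . \tag{3}$$

*Proof:* No vertex of $C\setminus D$ is in $Y$ or has a child in $H\setminus C$. The sum over $C\setminus D$ in (2) can therefore be moved past the factors outside $C$. By Lemma 2 it yields $Q_D$. □

For example, take the graph with edges $U\to X$, $U\to Y$, $X\to Y$, and an observational study of $X$ and $Y$. The only cell is $\{U,Y\}$. It is closed, but it is not a block, because the closure of $\{Y\}$ is $\{X,Y\}$.

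From now on, "the blocks" means the blocks of all the studies, each labeled by the study it comes from.

## 4 Models Which Reveal Only Their Blocks

All our counterexamples come from one construction. It combines parity arguments, as used for hedges in [13], with perturbations by functions of mean zero, as used by Evans [4]. The difficulty is that a single model must conceal the perturbation from every study at once. We do this by giving each obstruction its own independent layer of variables.

The value of a vertex will be a tuple of components, which the vertex *holds*. A vertex which holds nothing has one state; it can be given an independent coin if two states are required. A *fair sign* is uniform on $\{\pm1\}$. A *noise sign* takes values $\pm 1$ and has mean $1/2$.

### 4.1 Masks

We first handle a single closed cell that fails to be a block.

**Lemma 4** *Let $C$ be a closed cell of $(A,B)$ which is not a block. There exist a model, and functions $m_v$ $(v\in C)$ of the values of $v$ and its parents, whose product $m$ satisfies*

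$$\mathbb E[m\mid a,do(b)]=0\ \text{ for all } a,b,\qquad \mathbb E[m\mid do(x)]\neq0\ \text{ for all } x .$$

*Proof:* Let $D=C\cap A$ and $Z=D^*\setminus D\neq\emptyset$. In $\mathcal P_{D^*}$, every vertex is an ancestor of $D$ and has a bidirected path to $D$. For each $z\in Z$ choose:

- a child $c(z)$ in $\mathcal P_{D^*}$;
- a spouse $s(z)$ on a shortest bidirected path from $z$ to $D$ in $\mathcal P_{D^*}$;
- a hidden vertex $h_z$ lying in the hulls of both $\{z\}$ and $\{s(z)\}$.

*The model.* The vertex $h_z$ holds an independent fair sign $\gamma_z$, and $z$ holds a sign $\xi_z$. To *send* a sign along a directed path, we give each interior vertex a new component, equal to the preceding one times a fresh noise sign. The last vertex receives the sign held by its predecessor.

Send $\gamma_z$ from $h_z$ to $z$, and also to $s(z)$ if $s(z)\in Z$. Send $\xi_z$ from $z$ to $c(z)$ if $c(z)\in Z$. By the definition of $\mathcal P$, all these paths can be chosen with hidden interiors. Let $\xi_z$ be the product of the signs $z$ receives and one more noise sign. This defines a strictly positive model, in which the vertices of $B$ and of $A\setminus Z$ hold nothing. Put

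$$R=\prod_{z:\,c(z)\in D}\xi_z,\qquad \Gamma=\prod_{z:\,s(z)\in D}\gamma_z .$$

*Behavior in the study.* Define

$$r_z=\xi_z\prod_{z':\,c(z')=z}\xi_{z'},\qquad \pi_z=\gamma_z\prod_{z':\,s(z')=z}\gamma_{z'} .$$

Then $r_z=\nu_z\pi_z$, where $\nu_z$ is a product of noise signs. The maps $\xi\mapsto r$ and $\gamma\mapsto\pi$ are triangular, the first in a topological order and the second in the order of bidirected distance from $D$. Both are therefore bijections of $\{\pm1\}^Z$.

So $\pi$ is uniform and independent of $\nu$. It follows that $r$, and hence $\xi$, is independent of $\nu$. Repeated signs cancel in $\prod_z r_z=R$ and $\prod_z\pi_z=\Gamma$, which gives $R\Gamma=\prod_z\nu_z$. Writing $\rho>0$ for the mean of this product, we obtain

$$\mathbb E[R\Gamma-\rho\mid a,do(b)]=0 .$$

*Behavior under $do(x)$.* If $s(z)\in D$, then $h_z\in\overline D=C$. Thus $\Gamma$ is a nonempty product of fair signs generated in $C$. If $c(z)\in D$, then $z\in Pa(C)\setminus C$. Thus $R$ is a function of the values on $(H\setminus C)\cup X$.

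A vertex of $H\setminus C$ has all its parents in $H\cup X$ and none in $C\setminus D$, while the vertices of $D$ hold nothing. Under $do(x)$, the values on $H\setminus C$ are therefore independent of the signs generated in $C$. Hence $\mathbb E[R\Gamma\mid do(x)]=0$, and

$$\mathbb E[R\Gamma-\rho\mid do(x)]=-\rho .$$

*Product form.* The locations just noted allow us to write $R\Gamma=\prod_{v\in C}g^1_v$, where $g_v^1$ depends only on $v$ and its parents. Also write $-\rho=\prod_{v\in C}g^0_v$ with constants $g_v^0$.

Give each hidden vertex of $C$ one more component, an independent fair bit. Say that $v$ *sees* the bits held by itself and its parents. Since $C$ contains a hidden vertex and is connected by links, every $v\in C$ sees a bit. The two ends of a link see a common bit.

Let $m_v=g^i_v$ if all bits seen by $v$ equal $i$, and let $m_v=0$ if they disagree. Then $m=R\Gamma$ if all bits are $1$, $m=-\rho$ if all bits are $0$, and $m=0$ otherwise. Averaging over the bits gives $2^{-|C\setminus D|}(R\Gamma-\rho)$, and both claims follow. □

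We call this model, together with the functions $m_v$, a *mask* for $C$. We set $m_v=1$ for $v\in H\setminus C$.

### 4.2 From Weightings to Models

**Definition 4** *Fix a nonempty finite index set $J_f$ for each edge $f$ of $\mathcal G_H$. A* weighting *$T$ assigns to each $v\in H$ a real array $T_v$, with one index $j_f\in J_f$ for each edge $f$ of $\mathcal G_H$ incident to $v$. For a block $C$, the array $T_C$ is $\prod_{v\in C}T_v$ summed over the indices of the links in $C$. The number $\mathrm{tot}(T)$ is $\prod_{v\in H}T_v$ summed over all indices.*

**Theorem 1** *Fix the index sets. There are state spaces, and models $\theta(T)$ defined for all weightings $T$ with sufficiently small entries, such that $\theta(T)$ is affine in $T$ and:*

*(i) $d(\theta(T))$ depends on $T$ only through the arrays $T_C$ of the blocks;*

*(ii) for some assignment $x$, function $g$ and constant $\kappa\neq0$, none depending on $T$, we have $\mathbb E[g(Y)\mid do(x)]=\kappa\,\mathrm{tot}(T)$ in $\theta(T)$.*

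*Proof:* We first define a *base layer*. For every edge $f=(u\to v)$ of $\mathcal G$ with $v\in H$, the vertex $u$ holds a sign $\sigma_f$. If $u\in H$, it also holds an index $j_f\in J_f$. Every $v\in Y$ holds a further sign $\sigma_v$. All these components are independent and uniform. For $v\in H$, let $\chi_v$ be the product of the signs $\sigma_f$ on edges incident to $v$, multiplied by $\sigma_v$ if $v\in Y$.

For each study, and each of its closed cells which is not a block, take a mask as a further layer $\ell$. Let $p^\circ$ be the model in which all layers run independently, side by side. Define $\theta(T)$ by $p_v=p_v^\circ$ for $v\notin H$, and

$$p_v=p^\circ_v\Big(1+\chi_vT_v\prod_\ell m_v^\ell\Big)\qquad\text{for } v\in H. \tag{4}$$

Each $v\in H$ is in $Y$ or has a child in $H$, so it holds one of the signs in $\chi_v$. Averaging over that sign shows that $p_v$ is normalized. It is positive when the entries of $T$ are small.

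Fix a study $(A,B)$. Substitute (4) in (1) and expand the product. Since the layers of $p^\circ$ are independent, we get

$$P(a\mid do(b))=\sum_{F\subseteq H\setminus B}\ \beta_F\prod_\ell\beta_F^\ell . \tag{5}$$

Here $\beta_F$ is the base layer expectation, under $do(b)$, of $\prod_{v\in F}\chi_vT_v$ times the indicator that the base components of $A$ agree with $a$. The number $\beta^\ell_F$ is the analogous expectation for $\prod_{v\in F}m^\ell_v$ in layer $\ell$. It does not depend on $T$.

The factor $\beta_F$ vanishes if some sign held by a hidden vertex occurs exactly once in $\prod_{v\in F}\chi_v$. This happens if a link has exactly one end in $F$, if $F$ contains a hidden vertex of $Y$, or if $F$ has a hidden parent in $X$. So only unions of closed cells contribute to (5).

If such a union contains a cell which is not a block, the mask for that cell gives $\beta^\ell_F=0$. If $F$ is a union of blocks of this study, the averages over hidden indices split between these blocks. Then $\beta_F$ is $\prod_{C\subseteq F}T_C$, evaluated at indices specified by $a$ and $b$, times a number not depending on $T$. This proves (i).

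For (ii), let $g=\prod_{v\in Y}\sigma_v$, and choose $x$ so that all base layer signs held by $X$ equal $1$. Expand $\mathbb E[g\mid do(x)]$ over $F\subseteq H$ in the same way. The base layer factor vanishes unless $F$ contains $Y$ and no edge of $\mathcal G_H$ has exactly one end in $F$. Every vertex of $\mathcal G_H$ has a path to $Y$, so this forces $F=H$. The remaining term is

$$\frac{\mathrm{tot}(T)}{\prod_f|J_f|}\ \prod_\ell\mathbb E[m^\ell\mid do(x)],$$

where each expectation is taken in its own layer. These expectations are nonzero by Lemma 4. □

**Corollary 1** *If two weightings on the same index sets satisfy $T_C=T'_C$ for all blocks, but $\mathrm{tot}(T)\neq\mathrm{tot}(T')$, then the effect is not identifiable.*

*Proof:* Multiply all arrays of both weightings by the same small $\varepsilon>0$, and apply Theorem 1. □

## 5 An Efficient Algorithm for Local Identification

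Write $\mathbf 1_S\in\mathbb Q^H$ for the indicator vector of $S\subseteq H$. For a vector $\eta$ indexed by $H$, let $\eta(S)=\sum_{v\in S}\eta_v$. The algorithm appears in Fig. 1. By linear algebra, exactly one of its lines 3 and 4 has a solution.

---

function **LID**$(Y,X,\mathcal S,\mathcal G)$

INPUT: disjoint vertex sets $X,Y$, a list of studies $\mathcal S$, a DAG $\mathcal G$.

OUTPUT: coefficients $\lambda$ certifying local identifiability of $P(y\mid do(x))$, or **FAIL** with a witness $\eta$.

1. Let $H$ be the set of ancestors of $Y$ in $\mathcal G_{V\setminus X}$.
2. For each $(A,B)\in\mathcal S$, list the closed cells $C$, and keep those for which $C\cap A$ equals its closure.
3. If $\sum_C\lambda_C\mathbf 1_C=\mathbf 1_H$ has a rational solution, return $\lambda$.
4. Otherwise find $\eta\in\mathbb Q^H$ with $\eta(H)=1$ and $\eta(C)=0$ for every block $C$. Return **FAIL**$(\eta)$.

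Figure 1: A complete algorithm for local identification.

---

For a direction $(\dot p_v)_{v\in V}$ in the space of models, a dot will denote the corresponding directional derivative.

**Theorem 2** *For every DAG, list of studies and effect $P(y\mid do(x))$, the following are equivalent.*

*(a) $\mathbf 1_H$ is a linear combination of the indicator vectors of the blocks.*

*(b) For all state spaces, at every model, every direction with $\dot d=0$ has $\dot q=0$.*

*(c) For all state spaces, at every model, the identified set is finite.*

*(d) The effect is locally identifiable.*

*If these conditions fail, there is an analytic curve of strictly positive models along which all study tables are constant, while $\mathbb E[g(Y)\mid do(x)]$ is strictly monotone for some $g$ and $x$.*

Condition (b) has a direct statistical meaning. If independent samples are drawn from every study distribution, the null space of the Fisher information consists of the directions with $\dot d=0$. So (b) says that the Cramér–Rao bound for the effect is finite; compare [18].

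### 5.1 Soundness

We prove (a) ⇒ (b) ⇒ (c) ⇒ (d). The first step is an explicit formula for $\dot q$.

**Lemma 5** *Suppose $\sum_C\lambda_C\mathbf 1_C=\mathbf 1_H$. For a block $C$ of a study $(A,B)$, write $D_C=C\cap A$. Then at every model and in every direction,*

$$\dot P(y\mid do(x))=\sum_{\text{blocks }C}\lambda_C\sum_{H\setminus(Y\cup(C\setminus D_C))}\dot Q_{D_C}\prod_{v\in H\setminus C}p_v . \tag{6}$$

*Consequently (a) implies (b).*

*Proof:* Let $\delta_v=\sum_{H\setminus Y}\dot p_v\prod_{w\in H\setminus\{v\}}p_w$. By (2), $\dot P(y\mid do(x))=\delta(H)$. Differentiate (3) with respect to the mechanisms in $C$ alone. The left side gives $\delta(C)$, and the right side gives the inner sum in (6). Since $\delta(H)=\sum_C\lambda_C\delta(C)$, the formula follows. By Lemma 1 and the chain rule, each $\dot Q_{D_C}$ is linear in $\dot d$. □

Thus (6) expresses $\dot q$ as a linear function of the derivatives of the study tables. Its coefficients, centered within each study distribution and scaled by the sampling fractions, give an influence function for the effect.

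**Lemma 6** *Condition (b) implies (c), and (c) implies (d).*

*Proof:* The set $\{\theta':d(\theta')=d(\theta)\}$ is defined by polynomial equations and inequalities. Every such set is a finite union of connected smooth submanifolds [2, Proposition 2.9.10]. Every direction tangent to one of these has $\dot d=0$, and hence $\dot q=0$. So $q$ is constant on each of them, which proves (c).

If the identified set is finite, then $q(\theta)$ is an isolated point of it. Continuity of $q$ gives (d). □

Finiteness does not require knowing the cardinalities of parentless latent variables, such as those represented by bidirected edges. The vector $(d,q)$ is an average over the states of such a variable. If this vector has $N$ entries, Carathéodory's theorem lets us keep at most $N+1$ states without changing it. After doing so for each such variable in turn, only finitely many choices of state spaces remain, and (c) applies to each.

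### 5.2 Completeness

**Lemma 7** *If (a) fails, the curve described in Theorem 2 exists. In particular, (d) fails.*

*Proof:* Let $\eta$ be returned by line 4. Take every index set to be a single point, so that a weighting assigns a number to each vertex. For $|t|<1$ and small $\varepsilon>0$, set $T_v=\varepsilon e^{t\eta_v}$. Then

$$T_C=\varepsilon^{|C|}e^{t\eta(C)}=\varepsilon^{|C|}\ \text{ for every block},\qquad \mathrm{tot}(T)=\varepsilon^{|H|}e^{t}.$$

By Theorem 1, the models $\theta(T)$ form the required curve. □

This completes the proof of Theorem 2. For an important class of designs, the theorem also settles exact identification.

**Corollary 2** *Suppose the hidden sets of the studies are totally ordered by inclusion. Then the effect is identifiable if and only if it is locally identifiable, if and only if the blocks cover $H$.*

*Proof:* Identifiability implies local identifiability. This implies (a), so the blocks cover $H$. Enlarging the hidden set only merges cells, so any two blocks are nested or disjoint. If the blocks cover $H$, the maximal ones therefore partition $H$. Moving the sums inward as in Lemma 3 writes (2) as a sum of products of their kernels. These kernels are identified by Lemma 1. □

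When all hidden sets are equal, this recovers the completeness theorems of [13], [6], [11], [7].

### 5.3 Complexity Analysis

**Theorem 3** *For a DAG with $n$ vertices and $k\ge 1$ studies, **LID** uses $O(kn^4)$ arithmetic operations on numbers of polynomial length.*

*Proof:* For each study, the hulls, the latent projection and the cells can be found in time $O(n^3)$. There are at most $n$ cells. Each closure takes at most $n$ rounds of graph searches costing $O(n^2)$. Lines 3 and 4 amount to Gaussian elimination on a zero-one matrix with $n$ rows and at most $kn+1$ columns. This takes $O(kn^3)$ operations, with intermediate entries that are ratios of minors. □

A solution $\lambda$ can be supported on linearly independent blocks. So a locally identifiable effect is always locally identifiable from at most $|H|$ of the studies.

### 5.4 Examples

In the design of Section 2.3, $H=\{Y,Z_1,Z_2,Z_3\}$. The blocks are $\{Y\}$ and the three sets $C_k=H\setminus\{Z_k\}$. We have

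$$\mathbf 1_H=\tfrac12\big(\mathbf 1_{C_1}+\mathbf 1_{C_2}+\mathbf 1_{C_3}-\mathbf 1_{\{Y\}}\big).$$

The identified set is therefore always finite, and the coefficient $1/2$ reflects the square root seen earlier. If the experiment on all four parents is dropped, **LID** fails, with $\eta_Y=-2$ and $\eta_{Z_k}=1$.

The example of [8] has the graph $Y_1\leftarrow Z_1\leftarrow U\to Z_2\to Y_2$. The studies supply $P(z_1,z_2)$, $P(z_1,y_2)$ and $P(y_1,z_2)$, and the target is $P(y_1,y_2)$. With $C=\{Z_1,U,Z_2\}$, the blocks are $C$, $C\cup\{Y_2\}$ and $C\cup\{Y_1\}$. They satisfy

$$\mathbf 1_H=\mathbf 1_{C\cup\{Y_1\}}-\mathbf 1_C+\mathbf 1_{C\cup\{Y_2\}} .$$

No collection of these blocks partitions $H$, and the negative coefficient is unavoidable.

## 6 From Finitely Many Values to One

The effect in the second example is identifiable, while the effect in the first is not. The proof in [8] replaces the mechanisms of one model by those of another in stages. We now turn that idea into a general rule.

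### 6.1 Exchanges

**Definition 5** *An* exchange *modifies a set $S\subseteq H$ by adding a block disjoint from $S$, or by removing a block contained in $S$. We call $H$* reachable *if a sequence of exchanges leads from $\emptyset$ to $H$.*

**Theorem 4** *If $H$ is reachable, the effect is identifiable. If the effect is identifiable, $\mathbf 1_H$ is an integer combination of the indicator vectors of the blocks.*

*Proof:* Suppose $d(\theta)=d(\theta')$. Let $\theta_S$ use the mechanisms of $\theta'$ on $S$ and those of $\theta$ elsewhere. If a block $C$ is disjoint from $S$, then $\theta_S$ and $\theta_{S\cup C}$ have the same mechanisms outside $C$. By Lemma 1 they also have the same kernel $Q_{D_C}$. So (3) gives $q(\theta_S)=q(\theta_{S\cup C})$. Following the exchanges, we find $q(\theta)=q(\theta_H)=q(\theta')$.

Now suppose $\mathbf 1_H$ lies outside the subgroup of $\mathbb Z^H$ generated by the blocks. The quotient by this subgroup is a direct sum of cyclic groups. Hence there are an integer $N\geq 2$ and a vector $\eta\in\mathbb Z_N^H$ with $\eta(C)=0$ for all blocks and $\eta(H)\neq0$.

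Take $J_f=\mathbb Z_N$. Let $\partial j(v)$ be the sum of the indices on edges leaving $v$, minus the sum on edges entering $v$. Let $T_v$ be the indicator of $\partial j(v)=0$, and let $T'_v$ be the indicator of $\partial j(v)=\eta_v$.

A block $C$ is connected by its links and has $\eta(C)=0$. Solving along a spanning tree, we find $j^*$ supported on these links with $\partial j^*=\eta$ on $C$. Translating the summed indices by $j^*$ shows that $T_C=T'_C$. On the other hand, $\sum_{v\in H}\partial j(v)=0$ for every $j$, so $\mathrm{tot}(T')=0<\mathrm{tot}(T)$. Corollary 1 applies. □

The next theorem places no restriction on the graph outside $H$. In particular, treatments may be confounded with each other and with the ancestors of the outcome.

**Theorem 5** *Suppose $\mathcal G_H$ is a forest when directions are ignored. Then the effect is identifiable if and only if $H$ is reachable.*

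*Proof:* Suppose $H$ is not reachable. We define a finite commutative monoid $\mathcal M$. Its elements are a zero and the pairs $(W,S)$ with $S\subseteq W\subseteq H$. We identify $(W,S)$ with $(W,S')$ when exchanges of blocks contained in $W$ lead from $S$ to $S'$. The product of $(W,S)$ and $(W',S')$ is $(W\cup W',S\cup S')$ if $W\cap W'=\emptyset$, and zero otherwise. This is well defined, because an exchange inside $W$ is unaffected by vertices outside $W$.

Put $t_v=(\{v\},\emptyset)$ and $t'_v=(\{v\},\{v\})$. For every block $C$,

$$\prod_{v\in C}t_v=(C,\emptyset)=(C,C)=\prod_{v\in C}t'_v . \tag{7}$$

Root each tree of the forest arbitrarily, and take $J_f=\mathcal M$. Let $T_v$ be the indicator that $t_v$, multiplied by the indices on the edges immediately below $v$, equals the index on the edge above $v$. At the root of a tree with vertex set $W$, use $(W,\emptyset)$ in place of the missing upper index. Define $T'_v$ in the same way from $t'_v$.

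A block $C$ is a subtree, and its links are exactly its internal edges. So $T_C$ is an indicator of the same form, with $C$ treated as a single vertex carrying $\prod_{v\in C}t_v$. By (7), $T_C=T_C'$.

Similarly $\mathrm{tot}(T)=1$, while $\mathrm{tot}(T')$ is the indicator that $(W,W)=(W,\emptyset)$ for every tree $W$. That condition would make $H$ reachable, one tree at a time. Hence $\mathrm{tot}(T')=0$, and Corollary 1 shows that the effect is not identifiable. The other direction is Theorem 4. □

### 6.2 The Complexity of Exact Identification

**Theorem 6** *Deciding identifiability when $\mathcal G_H$ is a forest is PSPACE-complete. It remains so when all edges of $\mathcal G$ point to a single outcome $Y$, and every study records only $Y$.*

*Proof:* Exchanges can be guessed one at a time in polynomial space. Membership follows from Theorem 5 and Savitch's theorem.

For hardness we use token sliding, which is PSPACE-complete [5], [3]. Its input is a simple undirected graph and two independent sets $K_0,K_1$ of equal size. A slide replaces one vertex of the current set by a neighbor, keeping the set independent. The question is whether slides lead from $K_0$ to $K_1$.

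*The instance.* Let $\Omega$ be the set of all vertices and edges of this graph. Let $N$ consist of $\Omega$, three new elements $\ell,\alpha,\omega$, and a new element $\tau_e$ for every edge $e$. For an independent set $K$, let $M(K)$ consist of $K$, the edges meeting $K$, and $\alpha$. For an endpoint $v$ of $e$, let $O_{e,v}$ consist of $v$ and the edges at $v$ other than $e$. Let $\mathcal J$ consist of the sets

$$M(K_0),\qquad M(K_1)\cup\{\omega\},\qquad\{\omega\},\qquad J_{e,v}=(\Omega\setminus O_{e,v})\cup\{\alpha,\tau_e\}.$$

The DAG has edges into $Y$ from $X$ and from vertices $Z_k$, $k\in N$. There is a study $(\{Y\},\{X\}\cup Z_J)$ for each $J\in\mathcal J\cup\{N\}$. Its only block is $\{Y\}\cup Z_{N\setminus J}$. Since $\{Y\}$ is a block, $Y$ can be added or removed freely. We must therefore decide whether $N$ can be reached from $\emptyset$ by adding and removing the sets $N\setminus J$, for $J\in\mathcal J$.

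All these sets contain $\ell$, so additions and removals alternate. Represent a state by itself if it omits $\ell$, and by its complement in $N$ otherwise. Every exchange then takes the form

$$S\mapsto J\setminus S,\qquad\text{where } S\subseteq J\in\mathcal J .$$

These moves define an undirected graph. The set $N$ is reachable exactly when this graph has a closed walk of odd length through $\emptyset$.

*The possible moves.* Let $K$ be independent, with $|K|=|K_0|$, and let $e=uv$. The set $J_{e,v}$ applies to $M(K)$ exactly when $K$ contains neither $v$ nor any neighbor of $v$ other than $u$. The result is an intermediate state containing $\tau_e$. The only move from there, other than going back, uses $J_{e,u}$. It applies exactly when $u\in K$, and it produces $M((K\setminus\{u\})\cup\{v\})$. Thus slides correspond to paths of length two through intermediate states.

The only other moves from states $M(K)$ join $M(K_0)$ to $\emptyset$, and $M(K_1)$ to $\{\omega\}$. The neighbors of $\{\omega\}$ are $M(K_1)$ and $\emptyset$. The neighbors of $\emptyset$ other than $M(K_0)$ and $\{\omega\}$ are maximal members of $\mathcal J$, so they have no further neighbors.

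If $r$ slides lead from $K_0$ to $K_1$, then $\emptyset,M(K_0),\ldots,M(K_1),\{\omega\},\emptyset$ is a closed walk of length $2r+3$. Otherwise, the component of $\emptyset$ consists of two disjoint bipartite graphs joined by a single path, with pendant vertices attached at $\emptyset$. It is then bipartite, and has no odd closed walk. □

## 7 Discussion

For any DAG and any list of studies, one linear system decides whether the data always determine a causal effect up to finitely many values. A solution of the system gives an influence function, and a solution of the dual system gives a continuum of counterexamples. The intrinsic sets which [15] used for computation thus carry all the graphical information needed for local identification from multiple studies.

The result extends to studies carried out in other populations [1]. Suppose a study comes from a population in which the mechanisms of a known set $\Delta$ may differ arbitrarily from those of the target. We discard the blocks of this study which meet $\Delta$. The kernels of its remaining blocks are the same in both populations, so soundness is unchanged. For completeness, we let that population use $p^\circ_v$ for $v\in\Delta$. Then only sets $F$ disjoint from $\Delta$ appear in (5).

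Conditional effects $P(y\mid z,do(x))$ reduce to unconditional ones, much as in [14]. Take the subgraph of ancestors of $Y\cup Z$ in $\mathcal G_{V\setminus X}$, and delete the edges leaving $Z$. Let $H'$ be the union of the components which meet $Y$, and put $Z'=Z\cap H'$ and $Z''=Z\setminus H'$. The factors outside $H'$ cancel on conditioning, so

$$P(y\mid z,do(x))=P(y,z'\mid do(x,z''))\,/\,P(z'\mid do(x,z'')).$$

If the numerator is locally identifiable, so is the ratio. For the converse, note that the set $H$ for the numerator is $H'$. Regarded as a study, the denominator has no blocks, since each of its cells contains a hidden vertex of $Y$. We may therefore add it to the list without changing (a). If (a) fails, Theorem 2 gives a curve along which the denominator is constant and the numerator varies.

Our results have limits. They concern finite state spaces and studies of the form $P(a\mid do(b))$, so they do not cover data available only conditionally, as under selection bias. They describe what holds at every positive model, and additional rank assumptions can identify further effects. Finally, choosing among the finitely many values may require outside knowledge, such as the sign of an effect. Theorem 4 gives a sufficient and a necessary condition for the value to be unique, but we have characterized uniqueness only under the hypotheses of Corollary 2 or Theorem 5.
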